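# Time–Space Lower Bounds for Monotone Programs: Graph Inspection, Set Cover, and Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Inspection, a model of route planning for robots, asks for a cheapest closed walk that collects $t$ colors in an $n$-vertex graph. When all colors must be collected, dynamic programming solves it in $O^*(2^t)$ time and space. For small integer weights, an algebraic algorithm achieves this time in polynomial space. We show that monotone programs cannot. These are straight-line programs with real registers whose instructions apply arbitrary nondecreasing functions of at most two arguments. They include $(\min,+)$ recurrences and monotone Boolean circuits.

We prove two unconditional results in this model. First, for every $\varepsilon>0$ there is a $\delta>0$ such that neither Graph Inspection nor Set Cover on $t$ elements can be solved in $O^*((4-\varepsilon)^t)$ time with $O^*(2^{\delta t})$ registers. Time $O^*((2-\varepsilon)^t)$ is impossible with any number of registers. Both bases are optimal when all colors must be collected. Second, undirected connectivity with $S\le n$ registers takes time $2^{\Omega(\log^2(n/S))}$. In particular, the optimal monotone time with $n^{1-\varepsilon}$ registers is $n^{\Theta(\log n)}$, as in Savitch's algorithm.

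## 1 Introduction

A robot that inspects a bridge or images an organ must follow a route from which enough points of interest are visible. The combinatorial core of this task is Graph Inspection: vertices carry sets of colors, and we seek a cheapest closed walk that sees $t$ colors. Mizutani *et al.* [25] solve it by dynamic programming (DP), with a table exponential in the number of colors. Bentert *et al.* [5] avoid the table by a reduction to multilinear detection [24]. For polynomially bounded integer weights, they obtain randomized $O^*(2^t)$ time and polynomial space. However, their solver must round real weights, and it is much slower than the DP in their experiments. The classical combinatorial route to polynomial space, divide and conquer [14], takes $O^*(4^t)$ time.

This paper asks whether a better recurrence could make the algebra unnecessary. We show that no monotone recurrence can.

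**Monotone Programs.** Our model is the monotone real circuit [15, 28], evaluated with a bounded number of registers. The instruction sequence may depend arbitrarily on the colored graph, but not on the weights. Inputs may be reread and values recomputed. Any nondecreasing operation is allowed, including $\min$, $\max$, $+$, rounding and thresholds, and registers have unlimited precision.

The model contains the Bellman–Held–Karp recurrence and the time–space tradeoffs derived from it [2, 9, 17, 22]. It also allows the $\max$ operations that distinguish Nederlof's dynamic representative sets [26] from $(\min,+)$ recurrences. It excludes subtraction of registers and weight-dependent control flow.

**Many Colors.** With $2^{\sigma t}$ registers, we prove that Graph Inspection requires time
$$2^{(2-\sigma\log(1/\sigma)-6\sigma)t}$$
for each constant $\sigma\in(0,1/3]$ and suitable large $t$ (Theorem 7.1). This holds on stars with weights 1 and 2, where the problem is Set Cover. The stars have at most $2^{\gamma t}$ vertices, for an arbitrarily small constant $\gamma>0$. So base 4 is optimal for monotone programs in small space, on instances where the algorithm of [5] has base 2.

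Without a space restriction, we show that base 2 is optimal. This is a monotone version of the Set Cover Conjecture [8], in the form that permits sets of unbounded size.

**One Color.** For $t=1$ the problem is a shortest path computation, and the DP stores one value per vertex. We show that nearly this much memory is necessary for polynomial time. A monotone program with $S\le n$ registers needs time $2^{\Omega(\log^2(n/S))}$ just to decide undirected connectivity (Theorem 7.4). With negation, $O(\log n)$ bits and polynomial time suffice [30]. Our bound is superpolynomial for $S=n/2^{\omega(\sqrt{\log n})}$, just below the space used by the polynomial-time directed reachability algorithm of Barnes *et al.* [3].

**Earlier Lower Bounds.** Lower bounds for DP usually concern the size of tropical circuits or formulas [18, 21, 23, 34]. Space lower bounds are known for single-pass DP on graph decompositions [7] and for particular families of TSP algorithms [2, 9, 17, 22].

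For connectivity, Tompa [35] analyzed two specific algorithms, and Edmonds, Poon and Achlioptas [10] proved a tradeoff similar to ours for pebble automata on directed graphs. Monotone lower bounds are known for depth [19] and for switching networks [27]. Our space measure is circuit width, as in Grigni and Sipser [13]. We know of no earlier proof of either of our tradeoffs, even for circuits of AND and OR gates.

**Subspace Certificates.** A tree certificate [5] records how an arithmetic circuit assembles one solution. A general monotone program need not assemble solutions at all. In Section 3 we show that it still assembles them in a linear-algebraic sense, and we record this in *subspace certificates*. In Section 4, a binary search through time finds a few registers whose certificates reveal much of a solution. Sections 5 and 6 show that each register can account for few solutions. We combine these facts in Section 7.

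The construction is a form of Razborov's approximation method [1, 29], with a probabilistic closure rule as in Rossman [31]. The test inputs come from span programs [20]. Related parity tests are used for matching in [6, 29], and real gates are handled by other means in [12, 15, 28]. Recursive subdivision of time appears in the resolution tradeoffs of Beame, Beck and Impagliazzo [4]. Our additions are certificates that can be searched through time, and the use of a large prime modulus to obtain exact bases.

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$, $\log=\log_2$, $H$ for Shannon entropy and $H_2$ for the binary entropy function. The notation $O^*(\cdot)$ hides factors polynomial in the instance size. Proofs of statements marked ★ are in the appendix.

> **Graph Inspection**
>
> *Input:* A connected graph $G$ on $n$ vertices, nonnegative edge weights, color sets $\chi(v)\subseteq\mathcal C$, a vertex $s$, and an integer $t$.
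>
> *Problem:* Compute the minimum weight of a closed walk from $s$ whose vertices carry at least $t$ colors.

**Monotone programs.** A *monotone program* with time $T$ and space $S$ is a sequence of $T$ instructions on $S$ real registers. An instruction is either

- a *load* $R\gets\psi(z_e)$ of an input $z_e$, or
- an *operation* $R\gets\varphi(R',R'')$ on previously written registers.

The functions $\psi$ and $\varphi$ are nondecreasing in each argument and may differ between instructions. We call the instructions *gates*, number them $1,\dots,T$, and write $g(z)$ for the value of gate $g$ on input $z$. Gate $T$ is the output.

Let $\mathrm{Live}(\tau)$ be the set of at most $S$ gates whose values are in the registers after step $\tau$, with $\mathrm{Live}(0)=\emptyset$. The operands of gate $\tau$ lie in $\mathrm{Live}(\tau-1)$, and $\tau\in\mathrm{Live}(\tau)\subseteq\mathrm{Live}(\tau-1)\cup\{\tau\}$.

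A program *decides* a Boolean function $f$ if its output on every 1-input of $f$ exceeds its output on every 0-input. A program for Graph Inspection has $G,\chi,s,t$ fixed and takes the weights as input.

**Observation 2.1.** *Fix $M>1$, and give edge $e$ weight $1$ if $z_e=1$ and weight $M$ if $z_e=0$. For every monotone program on the weights, there is a monotone program on $z$ with the same time and space and the negated output.*

Indeed, replace each load by $-\psi(M-(M-1)z_e)$ and each operation by $-\varphi(-R',-R'')$.

**Span systems.** Let $f$ have variables $z_e$, $e\in I$. Fix a prime $q$, a finite set $U$, vectors $a_e\in\mathbb F_q^U$ for $e\in I$, and a target $a_*\in\mathbb F_q^U$. Fix also a nonempty set $X\subseteq I^r$ of *witnesses*. We use two kinds of test inputs:

- For $x\in X$, the input $z^x$ has ones exactly at $x_1,\dots,x_r$.
- For $h\in\mathbb F_q^U$, the input $z^h$ has $z^h_e=1$ exactly when $h\cdot a_e=0$.

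These data form a *span system* for $f$ if:

1. for each $x\in X$, the vectors $a_{x_1},\dots,a_{x_r}$ are linearly independent, their sum is $a_*$, and $f(z^x)=1$;
2. $f(z^h)=0$ whenever $h\cdot a_*\ne0$.

Let $V_x$ be the span of $a_{x_1},\dots,a_{x_r}$. For $v\in V_x$, define the *coefficients* $v[i]$ by $v=\sum_i v[i]\,a_{x_i}$. Thus $a_*[i]=1$ for all $i$. The *entry* of $v$ at $c\in U$ is written $v(c)$. We write $h\perp W$ if $h\cdot v=0$ for all $v\in W$. Unless stated otherwise, $h$ is uniform in $\mathbb F_q^U$.

**Two functions.** Let $r$ divide $t$. The function $\mathrm{Cover}_{t,r}$ has a variable for each $(t/r)$-element subset of $[t]$. It asks whether $r$ of the sets that are present cover $[t]$. Such sets necessarily partition $[t]$. For any prime $q$, we therefore get a span system by taking $a_e$ to be the indicator vector of the set $e$, $a_*$ the all-ones vector, and $X$ the ordered partitions of $[t]$ into $r$ equal parts.

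The function $\mathrm{Conn}_n$ has a variable for each edge of $K_n$. It asks whether two fixed vertices $s,s'$ are connected. Take $q=2$, let $a_{uv}$ be the indicator vector of $\{u,v\}$, and let $a_*$ be that of $\{s,s'\}$. Any nonempty set of $s$–$s'$ paths with $r$ edges, each listed in order, completes a span system.

## 3 Subspace Certificates

Call a sequence $W^1,W^2,\dots$ of distinct subspaces *$\rho$-irredundant* if, for every $i$ and every proper subspace $K\subsetneq W^i$,
$$\Pr_h\big[h\perp K,\ \text{and } h\not\perp W^k \text{ for all } k\le i\big]>\rho .$$
In words, shrinking any member would noticeably enlarge the set of vectors $h$ covered so far.

**Lemma 3.1.** *Let a monotone program with time $T$ decide a function with a span system, and let $\rho=1/(4rq^r|X|T)$. There are subspaces $W_g(x)\subseteq V_x$, for all gates $g$ and witnesses $x$, such that:*

- *(a) If $g$ is a load, each vector of $W_g(x)$ has at most one nonzero coefficient.*
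- *(b) If $g$ has operands $g',g''$, then $W_g(x)\subseteq W_{g'}(x)+W_{g''}(x)$.*
- *(c) $a_*\in W_T(x)$.*
- *(d) For each $g$, the distinct subspaces among $W_g(x)$, $x\in X$, can be ordered into a $\rho$-irredundant sequence.*

*Proof.* We treat the gates in order, and along the way we declare some vectors $h$ *bad*. A subspace $W$ is *valid* for $(g,x)$ if every $h\perp W$ that is not bad satisfies $g(z^h)\ge g(z^x)$. Declaring more vectors bad preserves validity. We will make each $W_g(x)$ valid for $(g,x)$.

Fix $g$ and start with an empty list $\mathcal L$. Process the witnesses in nonincreasing order of $g(z^x)$. For the current witness $x$, initialize $W$ as follows.

- If $g$ loads $z_e$, let $W$ be the span of $a_e$ when $e$ occurs in $x$, and $W=0$ otherwise. In both cases $h\perp W$ implies $z^h_e\ge z^x_e$.
- If $g$ has operands $g',g''$, let $W=W_{g'}(x)+W_{g''}(x)$.

By monotonicity, $W$ is valid for $(g,x)$. So is every member of $\mathcal L$, because it is valid for some $(g,x')$ with $g(z^{x'})\ge g(z^x)$.

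Now suppose that some $K\subsetneq W$ satisfies
$$\Pr_h\big[h\perp K,\ \text{and } h\not\perp W' \text{ for all } W'\in\mathcal L\cup\{W\}\big]\le\rho .$$
Declare the vectors $h$ in this event bad. Every remaining $h\perp K$ is orthogonal to a valid subspace, so $K$ is valid. Replace $W$ by $K$ and repeat. When no such $K$ exists, set $W_g(x)=W$ and append $W$ to $\mathcal L$ if it is new.

Properties (a) and (b) hold because $W$ only shrinks. Property (d) is the stopping condition at the moment a subspace is appended.

There are at most $r$ replacements for each pair $(g,x)$, so the bad vectors have total density at most $r|X|T\rho=q^{-r}/4$. If $a_*\notin W_T(x)$, then
$$\Pr_h[h\perp W_T(x),\ h\cdot a_*\neq0]\ge q^{-r}(1-1/q)\ge q^{-r}/2 .$$
Some $h$ in this event is not bad. The output on the 0-input $z^h$ is then at least the output on the 1-input $z^x$, a contradiction. This proves (c). ∎

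We call $(W_g(x))_g$ the *subspace certificate* of $x$.

## 4 Searching the Computation

We now use the space bound. Bisect the interval $(0,T]$ recursively: an interval $(\ell,\ell']$ of length at least 2 is divided at its *midpoint* $\lfloor(\ell+\ell')/2\rfloor$. For $\tau\in[T]$, let $\mathrm{Vis}(\tau)$ be the union of the sets $\mathrm{Live}(m)$, where $m$ ranges over the midpoints of the intervals containing $\tau$. This set does not depend on any witness, and
$$|\mathrm{Vis}(\tau)|\le S\lceil\log T\rceil .$$

Fix a witness $x$ and a real number $u$ with $1\le u\le r/3$. The *level sets* of $v\in V_x$ on $B\subseteq[r]$ are the sets $\{i\in B:v[i]=\alpha\}$, $\alpha\in\mathbb F_q$. We say that $v$ *splits* $B$ if every level set omits at least $u$ elements of $B$.

**Lemma 4.1.** *There are a time $\tau$, vectors $v_1,\dots,v_j\in\bigcup_{g\in\mathrm{Vis}(\tau)}W_g(x)$, and sets $[r]=B_0\supset B_1\supset\dots\supset B_j$ such that:*

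- *$v_k$ splits $B_{k-1}$, and $B_k$ is a largest level set of $v_k$ on $B_{k-1}$;*
- *$|B_j|<3u\le|B_{j-1}|$.*

*Proof.* Say that a vector is *held* at time $m$ if it lies in $W_g(x)$ for some $g\in\mathrm{Live}(m)$. Call it *small* on $B$ if fewer than $u$ of its coefficients in $B$ are nonzero. Call it *large* on $B$ if fewer than $u$ of them are zero. Both properties pass to subsets of $B$.

We maintain a set $B$ and an interval $(\ell,\ell']$ of the bisection, with the following invariant: every vector held at time $\ell$ is small on $B$, and some vector held at time $\ell'$ is large on $B$. By Lemma 3.1(c), this holds for $B=[r]$ and $(0,T]$.

Let $m$ be the current midpoint. While some vector held at time $m$ splits $B$, record it and replace $B$ by a largest level set. Stop the whole procedure as soon as $|B|<3u$. If the loop ends without stopping, every vector held at time $m$ is small or large on $B$. If all are small, continue with $(m,\ell']$. Otherwise continue with $(\ell,m]$. The invariant is preserved.

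Suppose that we reach $\ell'=\ell+1$ with $|B|\ge3u$. Take $v\in W_g(x)$ that is large on $B$, with $g\in\mathrm{Live}(\ell')$. There are three cases.

- If $g\ne\ell'$, then $g\in\mathrm{Live}(\ell)$, so $v$ is small.
- If $g=\ell'$ is a load, then $v$ has at most one nonzero coefficient.
- If $g=\ell'$ is an operation, then $v$ is a sum of two small vectors.

In each case, fewer than $2u$ coefficients of $v$ in $B$ are nonzero. Fewer than $u$ are zero, so $|B|<3u$, a contradiction.

Hence the procedure stops at the midpoint of some interval. Any $\tau$ in that interval has the required property. ∎

## 5 Certificates for Set Cover

In the span system for $\mathrm{Cover}_{t,r}$, the space $V_x$ consists of the vectors that are constant on each part of $x$. Each such vector has at most $r$ distinct entries. We show that when $q$ is large compared to $r$, this makes irredundant sequences short.

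A *cube* in $D^t$ consists of a set $J\subseteq[t]$ and a two-element set $D_c\subseteq D$ for each $c\in J$. Its dimension is $|J|$. A family $\Lambda\subseteq D^t$ *shatters* the cube if every element of $\prod_{c\in J}D_c$ is the restriction of a member of $\Lambda$. We need the following form of the generalized Sauer lemma; compare [16].

**Lemma 5.1 (★).** *Every family $\Lambda\subseteq D^t$ shatters at least $|\Lambda|$ cubes.*

The next proof bounds a set of large Fourier coefficients through a high moment, a standard device in additive combinatorics [33].

**Lemma 5.2.** *For all $r\ge2$ and $\gamma>0$ there is a prime $q$ such that the following holds for all large $t$ divisible by $r$. If a $(5r)^{-t}$-irredundant sequence consists of subspaces of the spaces $V_x\subseteq\mathbb F_q^t$, then its members contain at most $2^{\gamma t}$ vectors in total.*

*Proof.* Choose $\beta\in(0,1/2)$ with $H_2(\beta)+2\beta\log r<\gamma/(2r)$. Then choose a prime $q>r$ such that $p=q-1$ satisfies $p^{\beta/2}\ge6r$. Put $M=2^{\gamma t/(2r)}$. We show that at most $M^d$ members have dimension $d$, for each $d\le r$. This suffices, since $(r+1)q^rM^r\le2^{\gamma t}$ for large $t$. Suppose the claim fails for $d$.

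*Finding a core.* Choose a subspace $K$ of maximum dimension that lies in more than $M^{d-\dim K}$ members of dimension $d$. The zero subspace qualifies, and necessarily $\dim K<d$. Let $\mathcal F$ be the set of $d$-dimensional members containing $K$. By maximality, each vector outside $K$ lies in fewer than $|\mathcal F|/M$ members of $\mathcal F$. Irredundance, applied to the last member of $\mathcal F$, shows that
$$Y=\{h: h\perp K,\ \text{and } h\not\perp W\text{ for all }W\in\mathcal F\}$$
has density greater than $(5r)^{-t}$.

*Finding large Fourier coefficients.* Let $\omega=e^{2\pi i/q}$ and $\widehat Y(v)=\mathbb E_{h\in Y}\,\omega^{h\cdot v}$. For $W\in\mathcal F$ we have
$$\sum_{v\in W}\widehat Y(v)=|W|\Pr_{h\in Y}[h\perp W]=0,$$
while $\widehat Y=1$ on $K$. So some $v\in W\setminus K$ has $|\widehat Y(v)|\ge q^{-r}$. Ranging over $W\in\mathcal F$ gives more than $M$ distinct such vectors.

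For some $r$-element set $D\subseteq\mathbb F_q$, at least $M/q^r$ of these vectors lie in $D^t$. There are at most $2^{(H_2(\beta)+2\beta\log r)t}$ cubes of dimension at most $\beta t$, which is less than $M/q^r$ for large $t$. By Lemma 5.1, the vectors shatter a cube $(J,(D_c))$ with $|J|>\beta t$. Keep one vector for each of its $2^{|J|}$ patterns, and let $\Lambda$ be the resulting set.

*Taking a moment.* For $v\in\Lambda$, choose a complex number $\xi_v$ of modulus 1 with $\xi_v\widehat Y(v)=|\widehat Y(v)|$. Put $F(h)=\mathbb E_{v\in\Lambda}\,\xi_v\omega^{h\cdot v}$. Then $\mathbb E_{h\in Y}F(h)\ge q^{-r}$. Jensen's inequality and orthogonality of characters give
$$(5r)^{-t}q^{-2pr}\le\mathbb E_h|F(h)|^{2p}\le\Pr[v_1+\dots+v_p=v_1'+\dots+v_p'],$$
where the $2p$ vectors are independent and uniform in $\Lambda$.

The entries of these vectors on $J$ are independent, and those at $c$ are uniform in $D_c$. Since $p<q$ and $q$ is prime, the two sums agree at $c$ only if they use each element of $D_c$ equally often. This has probability $\binom{2p}{p}4^{-p}\le p^{-1/2}$. The right side is therefore at most $p^{-\beta t/2}\le(6r)^{-t}$, a contradiction for large $t$. ∎

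Next we measure how much a tuple of vectors reveals about a witness. Let $H(v_1,\dots,v_j)$ be the entropy of $(v_1(c),\dots,v_j(c))$ for a uniform $c\in[t]$. If all $v_k$ lie in $V_x$, this equals the entropy of $(v_1[i],\dots,v_j[i])$ for a uniform $i\in[r]$.

**Lemma 5.3.** *For fixed vectors $v_1,\dots,v_j$ and a uniform $x\in X$,*
$$\Pr_x[v_1,\dots,v_j\in V_x]\le r^r(t+1)^r\,2^{-tH(v_1,\dots,v_j)} .$$

*Proof.* Group the elements $c\in[t]$ into classes $Z_1,\dots,Z_m$ by the value of $(v_1(c),\dots,v_j(c))$. The event says that each class is a union of parts of $x$, so we may assume $m\le r$. There are at most $r^r$ assignments of the $r$ part indices to classes. By symmetry, each is realized with probability at most $\binom{t}{|Z_1|,\dots,|Z_m|}^{-1}$. This multinomial coefficient is at least $(t+1)^{-m}2^{tH(v_1,\dots,v_j)}$. ∎

The vectors from Lemma 4.1 have entropy close to 2, even after we charge a price $\kappa$ for each of them.

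**Lemma 5.4 (★).** *Apply Lemma 4.1 with $u=\sigma r$, and let $0<\kappa\le4\sigma/3$. Then*
$$H(v_1,\dots,v_j)-\kappa j\ \ge\ 2-6\sigma-\kappa\log\frac{2}{3\sigma}.$$

## 6 Certificates for Connectivity

In the span system for $\mathrm{Conn}_n$, let $A(W)$ be the set of vertices other than $s,s'$ at which some vector of $W$ is nonzero.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its core. Erdős and Rado [11] proved that a family of $\ell$-element sets with no sunflower of $m$ members has at most $\ell!\,(m-1)^\ell$ sets.

**Lemma 6.1.** *Consider a $\rho$-irredundant sequence and an integer $b\ge1$. Let $\mathcal A$ be the family of sets $A(W)$ of size at most $b$, where $W$ ranges over the sequence. Put*
$$p=\lceil2^b\ln(1/\rho)\rceil,\qquad Q=b\,(2^{b+2}p+1).$$
*For all vertex sets $Z'\subseteq Z$ and all $\ell\ge1$, at most $Q^\ell$ sets $A\in\mathcal A$ satisfy $A\cap Z=Z'$ and $|A\setminus Z|=\ell$.*

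*Proof.* A sunflower among the sets $A\setminus Z$ in question gives a sunflower in $\mathcal A$. By the Erdős–Rado bound, it suffices to show that $\mathcal A$ has no sunflower with $2^{b+2}p+2$ members.

Suppose it has one, with core $J$. Discard $J$ if it is a member, and choose a subspace from the sequence for each remaining member. Put $J^+=J\cup\{s,s'\}$. For a chosen $W$, let $K(W)$ consist of the vectors of $W$ supported on $J^+$. Since $A(W)\ne J$, we have $K(W)\subsetneq W$.

For each $y\in\mathbb F_2^{J^+}$, mark the first $p$ chosen subspaces $W$ with $y\perp K(W)$, or all of them if there are fewer. At most $2^{b+2}p$ subspaces are marked, so some chosen $W$ is unmarked.

Condition on $h|_{J^+}=y$, where $y\perp K(W)$. There are $p$ chosen subspaces $W'$ before $W$ with $y\perp K(W')$. For each of them, $h\perp W'$ is a linear system in the entries of $h$ on $A(W')\setminus J$. The system is consistent because $y\perp K(W')$, so it holds with probability at least $2^{-b}$. The $p$ systems use disjoint sets of entries. Hence all of them fail with probability at most $(1-2^{-b})^p\le\rho$.

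Averaging over $y$ contradicts irredundance for $K(W)\subsetneq W$. ∎

## 7 Proof of Main Theorems

**Theorem 7.1.** *Fix $\sigma\in(0,1/3]$ and an integer $r\ge1/\sigma$. For all sufficiently large multiples $t$ of $r$, every monotone program that decides $\mathrm{Cover}_{t,r}$ with time $T$ and space $S$ satisfies:*

1. *$T\ge2^{(1-\sigma)t}$;*
2. *if $S\le2^{\sigma t}$, then $T\ge2^{(2-\sigma\log(1/\sigma)-6\sigma)t}$.*

*Proof.* We may assume $T\le4^t$. Choose $\kappa\in(\sigma,4\sigma/3]$ so close to $\sigma$ that
$$E:=2-6\sigma-\kappa\log\frac2{3\sigma}\ >\ 2-6\sigma-\sigma\log\frac1\sigma .$$
Let $\gamma=(\kappa-\sigma)/2\le\sigma/6$, and take $q$ from Lemma 5.2.

Apply Lemma 3.1. Since $|X|\le r^t$, we have $\rho\ge(5r)^{-t}$ for large $t$. By Lemma 5.2, each set $P_g=\bigcup_xW_g(x)$ has at most $2^{\gamma t}$ vectors.

For (1), fix $x$. Let $g$ be the first gate such that some $v\in W_g(x)$ has more than $r/2$ nonzero coefficients. It exists by Lemma 3.1(c), and it is not a load. Write $v=v'+v''$ with $v'\in W_{g'}(x)$ and $v''\in W_{g''}(x)$.

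Each of $v',v''$ has at most $r/2$ nonzero coefficients, and they vanish together at fewer than $r/2$ indices. So $(v'[i],v''[i])$ takes no value more than $r/2$ times, which gives $H(v',v'')\ge1$. Over all $x$, at most $T2^{2\gamma t}$ pairs $(v',v'')$ arise. Lemma 5.3 and a union bound yield
$$1\le T\,2^{2\gamma t}\,r^r(t+1)^r\,2^{-t},$$
and (1) follows.

For (2), note that for each $\tau$ and large $t$,
$$\Big|\bigcup_{g\in\mathrm{Vis}(\tau)}P_g\Big|\le S\lceil\log T\rceil2^{\gamma t}\le2^{\kappa t}.$$
By Lemmas 4.1 and 5.4, every $V_x$ contains a tuple of $j\le r$ vectors from one of these $T$ unions, with entropy at least $E+\kappa j$. For given $\tau$ and $j$ there are at most $2^{\kappa jt}$ tuples. Lemma 5.3 now gives
$$1\le T\sum_{j=1}^r2^{\kappa jt}\,r^r(t+1)^r\,2^{-(E+\kappa j)t}=T\,r^{r+1}(t+1)^r\,2^{-Et}.$$
This proves (2) for large $t$. ∎

**Corollary 7.2.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that no family of monotone programs solves Graph Inspection in $O^*((4-\varepsilon)^t)$ time and $O^*(2^{\delta t})$ space. No such family runs in $O^*((2-\varepsilon)^t)$ time, regardless of space. Both statements hold for stars with $t=|\mathcal C|$ and weights in $\{1,2\}$, and hence for Set Cover with these weights.*

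*Proof.* Take a star with colorless center $s$. For each $(t/r)$-element set $e\subseteq[t]$, add a leaf with color set $e$. Its edge has weight 1 if $z_e=1$, and weight 2 otherwise. The optimum is $2r$ when $\mathrm{Cover}_{t,r}(z)=1$, and it is larger otherwise. By Observation 2.1, Theorem 7.1 applies.

Choose $\sigma\in(0,1/3]$ with $2^{1-\sigma}>2-\varepsilon$ and $2^{2-\sigma\log(1/\sigma)-6\sigma}>4-\varepsilon$, and put $\delta=\sigma/2$. The star has at most $1+2^{H_2(1/r)t}$ vertices. Given the polynomials hidden in $O^*(\cdot)$, a large enough constant $r$ makes them smaller than any prescribed $2^{\gamma t}$ with $\gamma>0$. The assumed programs then contradict Theorem 7.1. ∎

The standard algorithms show that both bases are optimal.

**Proposition 7.3 (★).** *Graph Inspection with $t=|\mathcal C|$ has monotone programs with $O^*(2^t)$ time and space, and also with $O^*(4^t)$ time and polynomial space. The function $\mathrm{Conn}_n$ has monotone programs with polynomial time and $O(n)$ space, and also with $n^{O(\log n)}$ time and $O(\log n)$ space.*

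**Theorem 7.4.** *For all sufficiently large $n$, every monotone program that decides $\mathrm{Conn}_n$ with space $S\le n$ has time*
$$T\ge2^{\frac1{50}\log^2(n/S)} .$$

*Proof.* Let $\lambda=\log(n/S)$. The program must load an edge of every path $s,v,s'$ to distinguish that path from the empty graph. So $T\ge n-2$, which settles the case $\lambda\le\sqrt{\log n}$. Assume $\lambda>\sqrt{\log n}$, and set
$$d=\lfloor\lambda/20\rfloor-1\ge2,\qquad r=2^{d+1}\le2^{\lambda/20},\qquad N=\lceil n/(2r)\rceil .$$
We may assume $T\le n^d$, since $n^d\ge2^{\lambda d}$ exceeds the claimed bound.

Choose $r-1$ disjoint layers of $N$ vertices, avoiding $s$ and $s'$. Let $X$ consist of the $s$–$s'$ paths that pass through one vertex of each layer, in order. A fixed set of $\ell$ vertices other than $s,s'$ lies on a uniform $x\in X$ with probability at most $N^{-\ell}$.

Apply Lemma 3.1, and write $A_g(x)=A(W_g(x))$. This is a set of inner vertices of $x$. We have $1/\rho\le n^{3r}$. Lemma 6.1 with $b=2d$ therefore applies to each gate, with $p\le r^3\log n$ and $Q\le r^6\log n$. For large $n$,
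$$\eta:=\frac{2^{d+1}S\lceil\log T\rceil\,Q}{N}\le2r^9(\log n)^2\,2^{-\lambda}\le2^{-\lambda/2}.$$
We divide the witnesses into two kinds.

*Some gate has $|A_g(x)|>d$.* The first such gate is not a load, so Lemma 3.1(b) gives $|A_g(x)|\le2d$. By Lemma 6.1 with $Z=\emptyset$, these witnesses have total probability at most $T\sum_{\ell>d}(Q/N)^\ell\le2T\eta^d$.

*Every gate has $|A_g(x)|\le d$.* Apply Lemma 4.1 with $u=1$. Over $\mathbb F_2$ each step keeps at least half of $B$, and at most two indices remain at the end. Hence $j\ge d$. The tuple $(v_1[i],\dots,v_j[i])$ takes at least $j+1$ values, so it changes between $i$ and $i+1$ for at least $d$ indices $i$. The entry of $v_k$ at the $i$-th inner vertex of $x$ is $v_k[i]+v_k[i+1]$. Thus the sets $A_g(x)$ with $g\in\mathrm{Vis}(\tau)$ cover at least $d$ vertices.

Select such sets one at a time, each adding a new vertex, until their union has size $\ell\ge d$. We count the possible selections for given $\tau$ and $\ell$. There are at most $2^\ell$ choices for the numbers $\ell_1,\ell_2,\ldots\ge1$ of new vertices. In step $k$ there are

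- at most $S\lceil\log T\rceil$ choices for the gate,
- at most $2^d$ choices for the intersection with the current union, and
- at most $Q^{\ell_k}$ choices for the set, by Lemma 6.1.

There are at most $\ell$ steps, so there are at most $(\eta N)^\ell$ selections. These witnesses therefore have total probability at most $T\sum_{\ell\ge d}\eta^\ell\le2T\eta^d$.

Adding the two bounds gives $1\le4T\eta^d$. Therefore
$$\log T\ge\lambda d/2-2\ge\lambda^2/40-\lambda-2\ge\lambda^2/50$$
for large $n$. ∎

**Corollary 7.5.** *The bound of Theorem 7.4 holds for monotone programs that approximate Graph Inspection on $K_n$ within any finite factor, for all positive weights, when $t=1$ and only $s'$ is colored.*

*Proof.* Let the factor be $\alpha\ge1$, and apply Observation 2.1 with $M=\alpha^2n$. The optimum is below $2n$ if the edges of weight 1 connect $s$ to $s'$. Otherwise it is at least $2M$. So the resulting program decides $\mathrm{Conn}_n$. ∎

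## 8 Conclusion

No monotone program matches the time and space of the algebraic algorithm for Graph Inspection. When all colors are collected, reducing the memory of monotone programs to a polynomial raises the optimal base from 2 to 4. For a single color, reducing it to $n^{1-\varepsilon}$ already rules out polynomial time.

Two restrictions remain. Our Set Cover instances have exponentially many sets, although the exponent is arbitrarily small. The theorems therefore give no bound for sets of constant size, or for TSP. Our model also fixes the order of operations before the weights are seen. It would be interesting to extend the bounds to algorithms that prune or reorder their tables according to the values they compute.

## A Deferred Proofs

### A.1 Proof of Lemma 5.1

We use induction on $t$. For $t=0$, a nonempty family has one member and shatters the empty cube.

For $t>0$, let $\Lambda_\alpha\subseteq D^{t-1}$ consist of the members of $\Lambda$ ending in $\alpha$, with that entry deleted. By induction, $\Lambda_\alpha$ shatters at least $|\Lambda_\alpha|$ cubes. Consider a cube shattered by exactly $k\ge1$ of the families $\Lambda_\alpha$. Then $\Lambda$ shatters this cube and $\binom k2$ extensions of it to the last coordinate. Since $1+\binom k2\ge k$, the family $\Lambda$ shatters at least $\sum_\alpha|\Lambda_\alpha|=|\Lambda|$ cubes. ∎

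### A.2 Proof of Lemma 5.4

Put $m_k=|B_k|/r$ and $\beta_k=m_k/m_{k-1}$. Let $h_k$ be the entropy of $v_k[i]$ for a uniform $i\in B_{k-1}$. The largest probability in this distribution is $\beta_k$. The set $B_{k-1}$ is a joint level set of $v_1,\dots,v_{k-1}$, so the chain rule gives
$$H(v_1,\dots,v_j)\ge\sum_{k=1}^jm_{k-1}h_k .$$
We claim that, for every $k$,
$$m_{k-1}h_k\ge2(m_{k-1}-m_k),\tag{A.1}$$
$$m_{k-1}h_k-\kappa\ge2(m_{k-1}-m_k)-\kappa\log(1/\beta_k).\tag{A.2}$$

If $\beta_k\le1/2$, then $h_k\ge\log(1/\beta_k)\ge2(1-\beta_k)$ and $\log(1/\beta_k)\ge1$. Both inequalities follow.

If $\beta_k>1/2$, then $h_k\ge H_2(\beta_k)\ge4\beta_k(1-\beta_k)$. Since $v_k$ splits $B_{k-1}$, we also have $m_{k-1}-m_k\ge\sigma$. Hence
$$m_{k-1}h_k-2(m_{k-1}-m_k)\ge2(m_{k-1}-m_k)(2\beta_k-1)\ge2\sigma(2\beta_k-1)\ge\kappa\log(2\beta_k).$$
The last step uses $\log(1+y)\le y/\ln2$ and $\kappa\le4\sigma/3<2\sigma\ln2$. Again both inequalities follow.

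Sum (A.2) over $k<j$ and use (A.1) for $k=j$. This gives
$$H(v_1,\dots,v_j)-\kappa j\ge2(1-m_j)-\kappa\log(1/m_{j-1})-\kappa .$$
The lemma follows from $m_j<3\sigma\le m_{j-1}$. ∎

### A.3 Proof of Proposition 7.3

We assume that every color occurs, since otherwise the instance is infeasible. Compute all distances $d(u,v)$ by the Floyd–Warshall recurrence. Terms for which no walk exists are omitted; which terms these are does not depend on the weights.

For $A\subseteq\mathcal C$, let $D_A[u,v]$ be the least weight of a $u$–$v$ walk that collects all colors in $A$. The answer is $D_{\mathcal C}[s,s]$. For one color,
$$D_{\{c\}}[u,v]=\min_{y:\,c\in\chi(y)}\big(d(u,y)+d(y,v)\big).$$
For $1\le k<|A|$, cutting a walk where it collects its $k$-th color from $A$ shows that
$$D_A[u,v]=\min_{A'\subseteq A,\ |A'|=k}\ \min_y\big(D_{A'}[u,y]+D_{A\setminus A'}[y,v]\big).$$

Taking $k=1$ and storing all matrices gives $O^*(2^t)$ time and space. Alternatively, take $k=\lfloor|A|/2\rfloor$ and recompute whole matrices recursively, as in [14]. The number of calls satisfies $R(t)\le1+2^{t+1}R(\lceil t/2\rceil)$, so $R(t)\le4^tt^{O(1)}$. Each recursion level stores $O(n^2)$ values.

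For $\mathrm{Conn}_n$, keep one reachability bit per vertex and relax all edges $n$ times. This takes $O(n^3)$ time and $O(n)$ space. Savitch's recursion [32] instead takes an OR, over all possible middle vertices, of the AND of two recursive calls. It uses $O(1)$ registers at each of $\lceil\log n\rceil$ levels and takes $n^{O(\log n)}$ time. ∎
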